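# The Price of Never Being Worse Than Random in Sequential Network Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive randomization can improve the estimation of treatment effects when outcomes are correlated through a network. Zhou, Li and Hu proposed a biased coin procedure for subjects who arrive in pairs, with only the subnetwork of arrived subjects visible. On some networks, we show, its expected squared imbalance exceeds that of random design by a factor of order $n$. We then study all pairwise sequential designs that stay within a factor $1+\delta$ of random design on every network. The designs may know $n$ and the edge probability $p$. Let $q=p(1-p)$. For large $n$, $nq^2\ge(\log n)^3$ and every $\delta\in[0,1]$, the largest relative reduction that such a design can achieve on the Erdős–Rényi graph is, up to universal constants,

$$\delta+\frac{q^2}{\log(2+q^2/\delta)}+q\sqrt{\frac{\log n}{n}}.$$

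For fixed $p$, a design that is never worse than random therefore gains at best order $\sqrt{\log n/n}$, while a polynomially small tolerance already allows order $1/\log n$. The impossibility proof uses a bounded martingale to construct a harmful continuation of the network. A polynomial-time design attains the rate.

## 1. Introduction

Subjects in online experiments and clinical studies are often connected, and connected subjects share unobserved prognostic factors. A design that takes the connections into account can estimate treatment effects more precisely. Biased coin designs go back to [5], and restricted randomization for network-correlated outcomes is studied in [3] when the whole network is known in advance.

In [17], Zhou, Li and Hu consider subjects who arrive in pairs and must be treated before later connections are revealed. Their procedure favors the assignment with the smaller current imbalance. On the Erdős–Rényi graph, they bound its normalized fourth moment by $q^2$ minus a term of order $q^{5/2}$, where $q=p(1-p)$, and they ask whether this term can be improved to order $q^2$. They also expect procedures of this kind to do at least as well as random assignment in more general settings. Adaptive procedures that balance covariates or clusters in networks are developed in [16, 13]. Exact optima for online balancing of independent random vectors are obtained in [7, 10]. An experimenter, however, rarely knows the law of the connections that have not yet appeared.

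The conflict between balance and robustness is well known when the *outcomes* are chosen by an adversary [5, 11]. It is quantified through the operator norm of the assignment covariance in [9], and for online designs in [2]. Our question is different, because the outcome model is correct and only the *future of the network* is unknown. If the network were known in advance, minimizing the imbalance would be both optimal and never worse than random. Operator norm guarantees also miss part of the answer (Remark 4).

We call a pairwise sequential design *$\delta$-safe* if its expected squared imbalance is at most $1+\delta$ times that of random design on every network. For $nq^2\ge(\log n)^3$ and large $n$, we determine the order of the largest gain of a $\delta$-safe design on the Erdős–Rényi graph, for all $\delta\in[0,1]$. For sparser graphs with $nq\ge C_0\log n$, we determine it when $\delta\ge q$. In particular, for small $q$ the improvement sought in [17] requires a tolerance bounded away from zero. We are not aware of an earlier lower bound of this kind.

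Two ideas are borrowed. We generate signs with prescribed correlations by Krivine's sine transform [12] (see also [1]); thresholded Gaussian vectors are used for experimental design in [8]. Becoming more aggressive as an advantage over a baseline accumulates is an idea from prediction with expert advice [6].

Section 2 gives the model and the new design. Section 3 states the main results, Section 4 treats sparse graphs, and Section 5 concludes. All proofs are in Section 6.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Id}$ for the identity. For a square matrix $M$, $M^{(t)}$ is its upper-left $t\times t$ block. The letters $c,C$ denote positive universal constants that may change from line to line. Constants with subscripts are universal and fixed. "Large $n$" means that $n$ exceeds a universal constant.

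## 2. Model Assumptions

We use the model of [17]. There are $n=2m$ subjects. A *network* is a symmetric matrix $A\in\{0,1\}^{n\times n}$ with $A_{ii}=1$. Subject $i$ receives treatment $T_i\in\{0,1\}$ and has outcome

$$X_i=\mu_0(1-T_i)+\mu_1T_i+A_{i*}Z+\varepsilon_i,$$

where $Z\sim\mathcal N(0,\sigma_Z^2\mathrm{Id})$ and $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2\mathrm{Id})$ are independent and unobserved. Pair $u$ consists of subjects $2u-1$ and $2u$, who receive different treatments. Put

$$s_u=1-2T_{2u-1},\qquad Y_{iu}=A_{i,2u-1}-A_{i,2u},$$

and let $Y^{(t)}$ be the upper-left $2t\times t$ block of $Y$. The *imbalance measurement* after $t$ pairs is $I_{2t}=\|Y^{(t)}s_{1:t}\|$. Given $A$ and $T$, the difference in means is unbiased, with variance $4\sigma_Z^2I_n^2/n^2+4\sigma_\varepsilon^2/n$.

In a *sequential design*, $s_t$ is a function of $A^{(2t)}$ and of a random seed independent of the network. The design may depend on $n$, $p$ and $\delta$. We write $\mathbb E_A$ for the expectation over the seed when the network is fixed.

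*Random design* uses independent fair signs, and gives

$$\mathbb E_A[I_{2t}^2]=R_t:=\|Y^{(t)}\|_F^2.$$

The *biased coin procedure* of [17] chooses the sign with the smaller $I_{2t}$ with probability $b\in(1/2,1]$, and breaks ties by a fair coin.

A design is **$\delta$-safe** if

$$\mathbb E_A[I_n^2]\le(1+\delta)R_m\quad\text{for every network }A. \tag{2.1}$$

We write $\mathbb E$ and $\mathbb P$ when, in addition, $A-\mathrm{Id}\sim G(n,p)$. With $q=p(1-p)$, a direct count gives $\mathbb E[R_m]=n(n-2)q+n(1-p)$. The *gain* of a design is $1-\mathbb E[I_n^2]/\mathbb E[R_m]$. Let $g_n(p,\delta)$ be the supremum of the gain over all $\delta$-safe designs.

For a symmetric matrix $M$ with zero diagonal, define

$$\Gamma_t(M)=-\operatorname{tr}\big(Y^{(t)}M^{(t)}Y^{(t)\top}\big),\qquad H_t(M)=\max_{y\in[-1,1]^t}y^\top M^{(t)}y.$$

Note that $H_t(M)$ is nonnegative and nondecreasing in $t$. We call $M$ *adapted* if each $M^{(t)}$ is a function of $A^{(2t)}$. For any design, the matrix $B=\mathbb E_A[ss^\top]-\mathrm{Id}$ is adapted, and

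$$\mathbb E_A[I_{2t}^2]=R_t-\Gamma_t(B).$$

Thus $\Gamma_t(B)$ is the amount saved so far. The quantity $H_t(B)$ bounds the extra cost that one future subject can create through connections to the first $t$ pairs.

Our design has three parameters: the number $K$ of adaptive pairs, a number $\eta\in\{0,1/4\}$, and weights

$$0\le\alpha_{k+2}\le\dots\le\alpha_m\le\alpha_*:=1/(4C_1).$$

Here $k=m-K$, and $C_1$ is the constant of Lemma 4. Write $\alpha^{(t)}=(\alpha_{k+2},\dots,\alpha_t)$. The design proceeds as follows.

1. For $u>k\ge l$, let $Q_{ul}=\sum_{i\le2k}Y_{iu}Y_{il}$. Let $l^*$ be the first maximizer of $|Q_{k+1,l}|$, and let $Q^*$ be the maximum.

2. Form a symmetric matrix $M$ with
$$M_{k+1,l^*}=-\eta\operatorname{sign}(Q_{k+1,l^*}),\qquad M_{ul}=-\frac{\alpha_uQ_{ul}}{nq}\quad(u\ge k+2,\ l\le k).$$
All other entries below or on the diagonal are zero.

3. Put $\bar H_t=2C_1\sqrt m\,\|\alpha^{(t)}\|+2\eta$. Stage $t>k$ *passes* if $\|Y^{(t)}\|^2\le C_1nq$ and at least one of the following holds:
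$$\text{(i) }\ \|M^{(t)}\|\le\delta,\qquad\text{(ii) }\ 2(m-t)\bar H_t\le\Gamma_t(M)+\delta R_t.$$
From the first stage that fails onward, replace the new rows and columns of $M$ by zero. Call the resulting matrix $\hat M$.

4. At stage $t$, draw $\zeta_t\sim\mathcal N(0,1)$. Set $s_t=\operatorname{sign}\big((\mathcal L_t\zeta_{1:t})_t\big)$, where $\mathcal L_t$ is the Cholesky factor of $\mathrm{Id}+\sin[\pi\hat M^{(t)}/2]$ and the sine acts entrywise.

**Remark 1 (Implementation).** The test in step 3 uses only the observed subnetwork, and not the realized assignments. The design needs polynomially many real arithmetic operations. Every subject receives each treatment with probability $1/2$.

## 3. Theoretical Properties of Safe Designs

We first show that the biased coin procedure is far from safe.

**Theorem 1.** *For every $b\in(1/2,1]$ and even $n\ge26$, there is a network on which the biased coin procedure satisfies*

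$$\mathbb E_A[I_n^2]\ge\frac{(2b-1)^2n}{16}\,R_m.$$

The order $n$ is the worst possible, because $I_n^2\le mR_m$ for every assignment. To state the main results, define

$$\Phi_n(p,\delta)=\delta+\frac{q^2}{\log(2+q^2/\delta)}+q\sqrt{\frac{\log n}{n}},$$

where the middle term is zero if $\delta=0$.

**Theorem 2.** *Suppose $n$ is large, $nq^2\ge(\log n)^3$ and $\delta\in[0,1]$. Then every $\delta$-safe design satisfies*

$$\mathbb E[I_n^2]\ge\big(1-C\,\Phi_n(p,\delta)\big)\,\mathbb E[R_m].$$

**Theorem 3.** *Under the same assumptions, the design of Section 2 with suitable parameters is $\delta$-safe and satisfies*

$$\mathbb E[I_n^2]\le\big(1-c\,\Phi_n(p,\delta)\big)\,\mathbb E[R_m].$$

*Consequently, $c\,\Phi_n(p,\delta)\le g_n(p,\delta)\le C\,\Phi_n(p,\delta)$.*

**Remark 2 (The logarithm).** Fix $p$. The optimal gain has order $\sqrt{\log n/n}$ when $\delta=0$, and order $1/\log n$ when $\delta=n^{-r}$ for any fixed $r>0$.

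The proofs show where the logarithm comes from. When $K\le nq^2$ pairs remain, a safe design needs about $K^2/(nq^2)$ stages to double its savings. Hence only about $nq^2/K$ doublings can occur before this time. Starting from the tolerance $\delta$, the design can afford full adaptation only on the last $nq^2/\log(q^2/\delta)$ pairs or so.

**Remark 3 (Fourth moments).** For fixed $p$ and $\delta\in[0,1]$, Theorem 2 and Jensen's inequality show that any sequence of $\delta$-safe designs satisfies

$$\liminf_{n\to\infty}\frac{\mathbb E[I_n^4]}{n^4}\ge q^2-C(\delta q^2+q^4).$$

For small $q$, the reduction of order $q^{5/2}$ stated in [17] therefore requires $\delta$ of order at least $\sqrt q$. A reduction of order $q^2$ requires $\delta$ bounded away from zero.

**Remark 4 (Operator norms and unknown horizons).** Assume $n$ is large and $nq\ge\log n$. If $H_m(B)\le\delta m$ on every network, Lemmas 1(b) and 4(a) bound the gain by $C\delta$. This covers designs with $\mathbb E_A[ss^\top]\preceq(1+\delta)\mathrm{Id}$. It also covers designs that do not know $n$ and are $\delta$-safe at every even sample size, as one sees by letting the horizon tend to infinity in Lemma 2. The last two terms of $\Phi_n$ are unavailable to both classes.

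## 4. Discussion on the Sparse Case

Theorems 2 and 3 require the average degree to be somewhat larger than $\sqrt n$. The next result reaches logarithmic degrees.

**Theorem 4.** *There is a constant $C_0$ such that, for large $n$, $nq\ge C_0\log n$ and $\delta\in[0,1]$,*

$$c\,\delta\le g_n(p,\delta)\le C(\delta+q).$$

When $\delta\ge q$, the optimal gain thus has the same order as the tolerance. In particular, if $q\to0$ in this range of densities, a gain bounded away from zero forces a loss bounded away from zero on some other network.

## 5. Conclusion

For pairwise sequential designs and $nq^2\ge(\log n)^3$, we have found the order of the largest gain on the Erdős–Rényi graph that is compatible with a worst-case guarantee. Random design cannot be improved uniformly by a constant factor. For fixed $p$, however, the gain decays only logarithmically as the tolerance shrinks, until it reaches order $\sqrt{\log n/n}$.

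Several questions remain. Our constants are not optimized, and we have not studied performance at moderate sample sizes. Theorem 4 does not determine the order when $\delta\ll q$ and $nq^2<(\log n)^3$. Finally, (2.1) protects against every order of arrival. The trade-off may be different if the order is uniformly random, or if treatments need not be balanced within pairs.

## 6. Appendix: Proofs

Throughout, $\lambda=\log n$, $a=nq^2$, and $\mathcal F_t$ is the $\sigma$-field generated by $A^{(2t)}$. For $l<u$, put

$$G_{ul}=\sum_{i\le2u}Y_{iu}Y_{il},\qquad G_u=(G_{ul})_{l<u}.$$

We say that a pair consists of *twins* if its members are adjacent and have the same other neighbors. The column of $Y$ belonging to such a pair is zero. When $n$ is large and $nq\ge\lambda$, we have $n^2q/2\le\mathbb E[R_m]\le3n^2q/2$. The lemmas are stated and proved in Section 6.5.

### 6.1. Proof of Theorem 1

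Let $k=\lfloor(m-1)/3\rfloor$ and $k'=m-1-2k$, so that $k'\ge k\ge\max\{4,m/4\}$. The network has only the following edges.

- Pairs $2,\dots,k+1$ are twins adjacent to subject 1.
- For $u\in U=\{k+2,\dots,2k+1\}$, subject $2u-1$ is adjacent to both members of pair $u-k$.
- The last $k'$ pairs are twins adjacent to all subjects $2u-1$ with $u\in U$.

For $u\in U$, we have $G_{u1}=2$ and $G_{ul}=0$ for $1<l<u$. The only term of $I_{2u}^2$ that depends on $s_u$ is therefore $4s_us_1$. Hence, given $s_1$, each $s_u$ with $u\in U$ has mean $-(2b-1)s_1$.

Each of the last $2k'$ entries of $Ys$ equals $\sum_{u\in U}s_u$, so

$$\mathbb E_A[I_n^2]\ge2k'(2b-1)^2k^2.$$

On the other hand, $R_m=2+2k+k(4+2k')\le4kk'$. The ratio is at least $(2b-1)^2k/2\ge(2b-1)^2n/16$. ∎

### 6.2. Proof of Theorem 2

Fix a $\delta$-safe design with matrix $B$. Let $\mathcal G_u\in\mathcal F_u$ be the decreasing events of Lemma 4(b). Define the symmetric adapted matrix $\tilde B$, with zero diagonal, by $\tilde B_{ul}=B_{ul}\mathbf 1_{\mathcal G_u}$ for $l<u$. Put

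$$\gamma_t=\mathbb E[\Gamma_t(\tilde B)],\qquad h_t=\mathbb E[H_t(\tilde B)],\qquad\beta=2\delta n^2q,$$

with $\gamma_0=0$. On $\mathcal G_m$ we have $\tilde B=B$. Both $|\Gamma_m(B)|$ and $|\Gamma_m(\tilde B)|$ are at most $n^3$, so

$$\mathbb E[\Gamma_m(B)]\le\gamma_m+2n^{-6}. \tag{6.1}$$

**1. Upper bound of $h_t$.** We claim that for $t<m$,

$$h_t\le\frac{\gamma_t+\beta}{2(m-t)}+\delta m. \tag{6.2}$$

Let $\nu$ be the largest $u\le t$ for which $\mathcal G_u$ occurs. Then $\tilde B^{(t)}$ is $B^{(\nu)}$ padded with zeros. Hence

$$H_t(\tilde B)=H_\nu(B),\qquad\Gamma_t(\tilde B)\ge\Gamma_\nu(B)-2(t-\nu)H_\nu(B).$$

Lemma 2 holds for every network and every stage, so we may apply it at stage $\nu$. This gives

$$2(m-t)H_t(\tilde B)\le\Gamma_t(\tilde B)+\delta\{R_m+2(m-\nu)m\}.$$

Since $\mathbb E[m-\nu]\le m-t+mn^{-9}$, taking expectations proves (6.2).

**2. Lower bound of $h_t$.** We claim that for $0\le r<t\le m$,

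$$\gamma_t-\gamma_r\le C_3\sqrt{a(t-r+\lambda)}\;h_t. \tag{6.3}$$

We construct a random test vector for $H_t(\tilde B)$. Put

$$w=\{64C_2a(t-r+\lambda)\}^{-1/2},\qquad\bar G_u=G_u\mathbf 1_{\mathcal G_u}.$$

By the definition of $\mathcal G_u$, on every network and for every $l$,

$$w^2\sum_{\max(r,l)<u\le t}\bar G_{ul}^2\le\frac1{64}. \tag{6.4}$$

Let $\xi_{r+1},\dots,\xi_t$ be independent fair signs, independent of the network. Write $\mathbb P_\xi$ and $\mathbb E_\xi$ for averages over these signs with the network fixed. Start from $y^{(r)}=0\in\mathbb R^r$. For $r<u\le t$, define

$$y^{(u)}=\big(y^{(u-1)}-w\,\xi_u\Lambda_u\bar G_u,\ \ \xi_u/4\big)\in\mathbb R^u,$$

where $\Lambda_u$ is diagonal with entries

$$(\Lambda_u)_{ll}=\frac{\mathbf 1\{|y_l^{(u-1)}|\le1/2\}}{\pi_{ul}},\qquad\pi_{ul}=\mathbb P_\xi\big(|y_l^{(u-1)}|\le1/2\big).$$

A coordinate stops moving once it leaves $[-1/2,1/2]$, and the division by $\pi_{ul}$ compensates for this exactly: $\mathbb E_\xi[\Lambda_u]=\mathrm{Id}$. Note that $\Lambda_u$ depends only on $A^{(2u-2)}$ and $\xi_{r+1},\dots,\xi_{u-1}$.

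We check by induction on $u$ that $\pi_{ul}\ge1/2$. Coordinate $l$ starts in $[-1/4,1/4]$ and then moves by martingale increments. By the induction hypothesis and (6.4), their total variance before stage $u$ is

$$\sum_{\max(r,l)<v<u}\frac{w^2\bar G_{vl}^2}{\pi_{vl}}\le\frac1{32}.$$

By Chebyshev's inequality, the displacement exceeds $1/4$ with probability at most $1/2$. This completes the induction.

It follows that $\|\Lambda_u\|\le2$. By (6.4), every increment is at most $1/4$ in absolute value. Hence $y^{(u)}\in[-1,1]^u$ always.

Let $f_u=y^{(u)\top}\tilde B^{(u)}y^{(u)}$. Averaging over $\xi_u$ and using $\mathbb E_\xi[\Lambda_u]=\mathrm{Id}$, we obtain

$$\mathbb E_\xi[f_u-f_{u-1}]=w^2\,\mathbb E_\xi\big[\bar G_u^\top\Lambda_u\tilde B^{(u-1)}\Lambda_u\bar G_u\big]-\frac w2\sum_{l<u}\tilde B_{ul}G_{ul}.$$

By Lemma 3(a), the last term, including its sign, has expectation $w(\gamma_u-\gamma_{u-1})/4$.

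For the first term, put $\bar\Sigma_u=\mathbb E[\bar G_u\bar G_u^\top\mid\mathcal F_{u-1}]$. Then $0\preceq\bar\Sigma_u\preceq\mathbf 1_{\mathcal G_{u-1}}\Sigma_u$, so $\|\bar\Sigma_u\|\le Ca$ by Lemma 3(b). Conditionally on $\mathcal F_{u-1}$ and the signs $\xi$, Lemma 1(b) gives

$$w^2\operatorname{tr}\big(\tilde B^{(u-1)}\Lambda_u\bar\Sigma_u\Lambda_u\big)\ge-Caw^2H_{u-1}(\tilde B).$$

Now sum over $u$, using $h_{u-1}\le h_t$ and $aw^2(t-r)\le C$. We get

$$h_t\ge\mathbb E[f_t]\ge\frac w4(\gamma_t-\gamma_r)-Ch_t,$$

which proves (6.3).

**3. Growth of the savings.** Define $F(K)=\max\{\gamma_{m-K},0\}+\beta$ for $1\le K\le m$, and $F(K)=\beta$ for $K>m$. Since $\delta m=\beta/(4nq)\le F(K)/(4nq)$, inequalities (6.2) and (6.3) give, for $1\le K<K'$,

$$F(K)-F(K')\le\theta F(K),\qquad\theta=C_3\sqrt{K'-K+\lambda}\,\Big(\frac{\sqrt a}K+\frac1{\sqrt n}\Big).$$

If $\theta\le1/2$, it follows that $F(K)\le e^{2\theta}F(K')$.

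For an integer $J\le m$, put

$$x_J=\sqrt{a/J}+\sqrt{J/n},\qquad N=\lceil16C_3^2x_J^2\rceil.$$

Then $N\le C(1+a/J)$. Since $a\ge\lambda$, there is a constant $C_4$ such that $J\ge C_4\sqrt{a\lambda}$ implies $J/N\ge\lambda$.

For such $J$, divide $[J,2J]$ into $N$ intervals with integer endpoints and lengths at most $J/N+1$. On each interval, $\theta\le2C_3x_J/\sqrt N\le1/2$. Therefore

$$F(J)\le\exp\big(4C_3x_J\sqrt N\big)F(2J)\le\exp\big(C(x_J+x_J^2)\big)F(2J).$$

Take an integer $K_0\ge C_4\sqrt{a\lambda}$, and apply this to all $J=2^iK_0\le m$. The sums of $x_J$ and $x_J^2$ are bounded by geometric series, and both are at most $C(1+a/K_0)$. Hence

$$F(K_0)\le C\beta\exp(C_5a/K_0). \tag{6.5}$$

**4. The last pairs.** Given $\mathcal F_{u-1}$, the vector $s_{1:u-1}$ is independent of $G_u$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\gamma_u-\gamma_{u-1}\le2\,\mathbb E\big[\mathbf 1_{\mathcal G_{u-1}}|G_u^\top s_{1:u-1}|\big]\le2\big(m\,\mathbb E[\mathbf 1_{\mathcal G_{u-1}}\|\Sigma_u\|]\big)^{1/2}\le Cnq. \tag{6.6}$$

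Thus $\gamma_m\le F(K_0)+CK_0nq$. By (6.1) and (6.5), the gain is at most

$$C\big(\delta e^{C_5a/K_0}+K_0/n+n^{-6}\big).$$

If $\delta=0$, take $K_0=\lceil C_4\sqrt{a\lambda}\rceil$, and note that $\sqrt{a\lambda}/n=q\sqrt{\lambda/n}$.

If $\delta>0$, put $L=\log(2+q^2/\delta)$ and $K_0=\lceil2C_5a/L+C_4\sqrt{a\lambda}\rceil$. Then $K_0/n\le C\Phi_n$, and

$$\delta e^{C_5a/K_0}\le\delta e^{L/2}\le\sqrt2\,\delta+q\sqrt\delta.$$

When $\delta\ge q^2$, we have $q\sqrt\delta\le\delta$. When $\delta<q^2$, we have $L\le2q/\sqrt\delta$, so $q\sqrt\delta\le2q^2/L$. In every case the gain is at most $C\Phi_n$. ∎

### 6.3. Proof of Theorem 3

**1. Safety.** Suppose $\|Y^{(t)}\|^2\le C_1nq$. The matrix with rows $Q_u=(Q_{ul})_{l\le k}$, for $k<u\le t$, is the product of a transposed submatrix of $Y^{(t)}$ and $Y^{(k)}$. Its norm is therefore at most $C_1nq$. Hence

$$\|M^{(t)}\|\le C_1\max_u\alpha_u+\eta\le\tfrac12,\qquad H_t(M)\le\bar H_t. \tag{6.7}$$

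Let $\nu$ be the last stage before the first failure, with $\nu=m$ if no stage fails. Then $\hat M$ is $M^{(\nu)}$ padded with zeros, so $\|\hat M\|\le1/2$. By Lemma 1(a), the design is well defined and $B=\hat M$.

If $\nu=k$, then $B=0$. If stage $\nu$ passed by (i), then

$$\mathbb E_A[I_n^2]-R_m=\operatorname{tr}(YBY^\top)\le\delta R_m.$$

If it passed by (ii), each of the last $2(m-\nu)$ rows of $Y$ contributes at most $\bar H_\nu$ to this trace. Thus

$$\mathbb E_A[I_n^2]-R_m\le-\Gamma_\nu(M)+2(m-\nu)\bar H_\nu\le\delta R_m.$$

The design is therefore $\delta$-safe for every choice of parameters. In particular, $\Gamma_m(B)\ge-\delta n^2$ on every network.

**2. Savings on a typical network.** Let $K\le c_0m$, and let $\mathcal E$ be the event of Lemma 5(a). For $k<u\le t$, write

$$\Big(\sum_{i\le2t}Y_{iu}Y_{il}\Big)_{l\le k}=Q_u+\rho_{ut}.$$

On $\mathcal E$,

$$\|\rho_{ut}\|\le\|Y\|\Big(\sum_{i>2k}Y_{iu}^2\Big)^{1/2}\le\frac{nq}4,\qquad\|Q_u\|\ge\frac{nq}2.$$

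Hence $Q_u^\top(Q_u+\rho_{ut})\ge(nq)^2/8$. Each row $u\ge k+2$ of $M$, with its transpose, therefore contributes at least $\alpha_unq/4$ to $\Gamma_t(M)$. Row $k+1$ contributes at least $2\eta\{Q^*-2(t-k)\}$. Thus, on $\mathcal E$,

$$\Gamma_t(M)\ge\frac{nq}4\|\alpha^{(t)}\|_1+2\eta\{Q^*-2(t-k)\}. \tag{6.8}$$

**3. The term $\delta$.** Take $K=\lfloor c_0m\rfloor$, $\eta=0$ and $\alpha_u=\delta\alpha_*$. On $\mathcal E$, every stage passes by (i) and (6.7), and (6.8) gives $\Gamma_m(B)\ge c\delta n^2q$. The complement of $\mathcal E$ costs at most $\delta n^{-6}$ in expectation. The gain is therefore at least $c\delta$.

**4. A doubling schedule.** Let $c_1=\min\{c_0,(48C_1)^{-2}\}$. Let $d$ and $\tau$ be positive integers with

$$d^2\tau\le c_1a. \tag{6.9}$$

Take $K=2d\tau+1$, so that $K\le3d\tau\le c_0m$. Divide the pairs $k+2,\dots,m$ into $2d$ consecutive blocks of length $\tau$. In block $j$, use the weight $\alpha_*2^{\min(j-d,0)}$. Put

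$$\kappa=\frac{\delta n^2q}2+2\eta(Q^*-2K).$$

We claim that every stage passes on the event

$$\mathcal E\cap\{\kappa\ge nq\,\tau2^{-d}\}. \tag{6.10}$$

By (6.8) and $R_t\ge n^2q/2$, condition (ii) follows from

$$4C_1K\sqrt m\,\|\alpha^{(t)}\|\le\frac{nq}4\|\alpha^{(t)}\|_1+\kappa.$$

By (6.9), the left side is at most $(nq/4)\sqrt{\tau/2}\,\|\alpha^{(t)}\|$. Up to the end of the first block, this is at most $nq\,\tau2^{-d}\le\kappa$.

After the first block, the preceding complete block gives $\|\alpha^{(t)}\|_1\ge\tau\alpha_t/2$. Therefore

$$\|\alpha^{(t)}\|^2\le\alpha_t\|\alpha^{(t)}\|_1\le\frac2\tau\|\alpha^{(t)}\|_1^2,$$

and the required inequality holds again. This proves the claim.

If also $\eta(Q^*-2K)\ge0$, then (6.8) gives

$$\Gamma_m(B)\ge\frac{\alpha_*}4\,nq\,d\tau\quad\text{on the event (6.10)}. \tag{6.11}$$

**5. The term $q\sqrt{\lambda/n}$.** It suffices to treat $\delta=0$, since a $0$-safe design is $\delta$-safe for every $\delta$. Take

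$$\eta=\tfrac14,\qquad d=\lceil3\lambda\rceil,\qquad\tau=\lfloor c_3\sqrt{a/\lambda}\rfloor,$$

where $c_3=\min\{c_1/16,c_2/48\}$ and $c_2$ is the constant of Lemma 5(b). Because $a\ge\lambda^3$, the integer $\tau$ is large and (6.9) holds. Also, $K\le12c_3\sqrt{a\lambda}$.

By Lemma 5, with probability at least $1/3$, the event $\mathcal E$ occurs and $Q^*\ge c_2\sqrt{a\lambda}\ge4K$. In that case,

$$\kappa\ge Q^*/4\ge1\ge nq\,\tau2^{-d}.$$

Thus (6.11) gives $\Gamma_m(B)\ge c\,nq\sqrt{a\lambda}$. On all other networks $\Gamma_m(B)\ge0$. The gain is at least $c\sqrt{a\lambda}/n=c\,q\sqrt{\lambda/n}$.

**6. The logarithmic term.** If $\delta=0$, this term vanishes. If $\delta>q^2$, it is at most $2\delta$, and step 3 applies.

Otherwise, put $d=\lceil\log_2(2q^2/\delta)\rceil$, which is within universal constant factors of $\log(2+q^2/\delta)$. If $d^2>a/\lambda$, then $q^2/d<q\sqrt{\lambda/n}$, and step 5 applies.

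If $d^2\le a/\lambda$, take $\eta=0$ and $\tau=\lfloor c_1a/d^2\rfloor$. This integer is large, (6.9) holds, and

$$nq\,\tau2^{-d}\le nq\cdot a\cdot\frac{\delta}{2q^2}=\kappa.$$

By (6.11), $\Gamma_m(B)\ge c\,n^2q\cdot q^2/d$ on $\mathcal E$. The complement costs at most $\delta n^{-6}$, which is negligible because $\delta\le2q^2/d$. The gain is at least $cq^2/d$.

Choosing the parameters for the largest of the three terms of $\Phi_n$ completes the proof. ∎

### 6.4. Proof of Theorem 4

Steps 1–3 of the preceding proof use only $nq\ge C_0\lambda$. They give the lower bound on $g_n$.

For the upper bound, fix a $\delta$-safe design and let $K=\lceil2C_1nq\rceil$. If $K\ge m$, then $q\ge c$, and the bound follows from $g_n\le1$. Otherwise, put $t=m-K$. When $\|Y^{(t)}\|^2\le C_1nq$, Lemmas 1(b) and 2 give

$$\Gamma_t(B)\le KH_t(B)\le\tfrac12\{\Gamma_t(B)+\delta(R_t+Kn)\}.$$

Hence $\Gamma_t(B)\le\delta(R_t+Kn)$ on this event. On its complement, $\Gamma_t(B)\le R_t\le n^2$. By Lemma 4(a),

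$$\mathbb E[\Gamma_t(B)]\le C\delta n^2q+n^{-8}.$$

Lemmas 3(b) and 4(a) also give $\mathbb E\|\Sigma_u\|\le Ca$. The calculation (6.6), without the indicators, shows that each remaining stage adds at most $Cnq$. Therefore $\mathbb E[\Gamma_m(B)]\le C(\delta+q)n^2q$. ∎

### 6.5. Auxiliary Lemmas

**Lemma 1 (Krivine's transform).** *Let $M$ be symmetric with zero diagonal.*

*(a) If $\|M\|\le1/2$, then $\Omega=\mathrm{Id}+\sin[\pi M/2]$ is positive definite, and the sign vector $y$ of an $\mathcal N(0,\Omega)$ vector satisfies $\mathbb E[yy^\top]=\mathrm{Id}+M$. Under the Cholesky construction, $y_t$ depends on $M$ only through $M^{(t)}$.*

*(b) For any such $M$, with no restriction on its norm, and any positive semidefinite $t\times t$ matrix $P$,*

$$|\operatorname{tr}(M^{(t)}P)|\le2\|P\|H_t(M).$$

*Proof.* The operator norm is submultiplicative under entrywise products. The power series of the sine therefore gives $\|\Omega-\mathrm{Id}\|\le\sinh(\pi/4)<1$. The signs of two standard normal variables with correlation $\rho$ have correlation $(2/\pi)\arcsin\rho$, which gives the covariance identity. The Cholesky factor of $\Omega^{(t)}$ is the upper-left block of the Cholesky factor of $\Omega$. This proves (a).

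For (b), assume $P\ne0$, and let $P_0$ be $P$ with its diagonal replaced by zero. Then $\|P_0\|\le\|P\|$. By (a), there are random sign vectors with second moments $\mathrm{Id}\pm P_0/(2\|P\|)$. For these vectors,

$$H_t(M)\ge\mathbb E[y^\top M^{(t)}y]=\pm\frac{\operatorname{tr}(M^{(t)}P)}{2\|P\|}.\qquad∎$$

**Lemma 2 (Continuation by twins).** *For a $\delta$-safe design, every network and every $t<m$,*

$$2(m-t)H_t(B)\le\Gamma_t(B)+\delta\{R_t+2(m-t)t\}.$$

*Proof.* The form $y^\top B^{(t)}y$ is affine in each coordinate, so it attains its maximum at some $y\in\{-1,1\}^t$. Keep $A^{(2t)}$, and replace the remaining pairs by twins. For each $l\le t$, join every new subject to subject $2l-1$ if $y_l=1$, and to subject $2l$ if $y_l=-1$. Add no other edges.

The law of $s_{1:t}$ is unchanged. The last $m-t$ columns of $Y$ vanish, so later assignments have no effect. Every new row of $Y$ equals $(y^\top,0)$. On this network,

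$$R_m=R_t+2(m-t)t,\qquad\mathbb E_A[I_n^2]=R_m-\Gamma_t(B)+2(m-t)H_t(B).$$

Now apply (2.1). ∎

**Lemma 3 (One stage).** *(a) For every bounded adapted $M$,*

$$\mathbb E[\Gamma_u(M)-\Gamma_{u-1}(M)]=-2\,\mathbb E\sum_{l<u}M_{ul}G_{ul}.$$

*(b) Given $\mathcal F_{u-1}$ and $A_{2u-1,2u}$, we have $G_u=V^\top z$. Here $z$ has independent symmetric entries in $\{-1,0,1\}$ with variance $2q$, and $V$ is fixed, with $|V_{il}|\le2$ and $\|V\|\le\|Y^{(u-1)}\|+\sqrt2$. In particular, $\Sigma_u=\mathbb E[G_uG_u^\top\mid\mathcal F_{u-1}]$ satisfies*

$$\|\Sigma_u\|\le2q\big(\|Y^{(u-1)}\|+\sqrt2\big)^2.$$

*Proof.* Expanding the trace gives

$$\Gamma_u(M)-\Gamma_{u-1}(M)=-2\sum_{l<u}M_{ul}G_{ul}-\sum_{i=2u-1}^{2u}\ \sum_{l,l'<u}M_{ll'}Y_{il}Y_{il'}.$$

For each of these two rows, the entries $Y_{il}$ with $l<u$ are independent, centered and independent of $\mathcal F_{u-1}$. Since $M$ has zero diagonal, the last sum has mean zero. This proves (a).

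For (b), take $z=(Y_{iu})_{i\le2u-2}$. By the symmetry of $A$, rows $2u-1$ and $2u$ contribute $(1-A_{2u-1,2u})(z_{2l-1}-z_{2l})$ to $G_{ul}$. We may thus take

$$V=Y^{(u-1)}+(1-A_{2u-1,2u})D,$$

where $D$ has columns $e_{2l-1}-e_{2l}$ and norm $\sqrt2$. ∎

**Lemma 4.** *There are constants $C_1,C_2\ge1$ such that the following hold for large $n$.*

*(a) If $nq\ge\lambda$, then $\mathbb P(\|Y\|^2>C_1nq)\le n^{-10}$.*

*(b) Let $\mathcal G_0$ be the sure event. For $u\ge1$, let $\mathcal G_u$ be the event that $\|Y^{(u)}\|^2\le C_1nq$ and*

$$\sum_{v=r+1}^tG_{vl}^2\le C_2a(t-r+\lambda)\quad\text{for all }1\le l\le r<t\le u.$$

*If $a\ge\lambda^3$, then $\mathbb P(\mathcal G_m^c)\le n^{-9}$.*

*Proof.* We use the following case of [14, Theorem 5.2]. If a graph has independent edges with probabilities at most $\Delta/n$, and $\Delta\ge\log n$, then its centered adjacency matrix has norm at most $C\sqrt\Delta$ with probability at least $1-n^{-10}$.

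Apply this to the graph if $p\le1/2$, and to its complement otherwise. It gives $\|A-\mathbb EA\|\le C\sqrt{nq}$. With $D$ as in Lemma 3, now of size $n\times m$, we have

$$Y=AD=(A-\mathbb EA)D+(1-p)D.$$

This proves (a).

For (b), fix $l<v$. On $\{\|Y^{(v-1)}\|^2\le C_1nq\}$, Lemma 3(b) and Bernstein's inequality give

$$\mathbb P(|G_{vl}|>x\mid\mathcal F_{v-1})\le2e^{-cx^2/a},\qquad0\le x\le a.$$

Let $U_v=G_{vl}^2/a$ if this event occurs and $|G_{vl}|\le a$, and let $U_v=0$ otherwise. Then $\mathbb P(U_v>x\mid\mathcal F_{v-1})\le2e^{-cx}$ for all $x\ge0$. Hence $\mathbb E[e^{cU_v/2}\mid\mathcal F_{v-1}]\le3$.

Iterating this bound and using Markov's inequality,

$$\mathbb P\Big(\sum_{v=r+1}^tU_v>\frac2c\{(t-r)\log3+14\lambda\}\Big)\le n^{-14}.$$

A union bound now gives $\mathbb P(\mathcal G_m^c)\le n^{-10}+n^{-11}+2n^2e^{-ca}\le n^{-9}$. ∎

**Lemma 5.** *There are constants $c_0\le1/10$, $c_2$ and $C_0\ge1$ such that the following hold for large $n$ and $1\le K\le c_0m$.*

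*(a) Let $\mathcal E$ be the event that $\|Y\|^2\le C_1nq$, $R_k\ge n^2q/2$, and, for all $u>k$,*

$$\|Q_u\|\ge\frac{nq}2,\qquad\sum_{i>2k}Y_{iu}^2\le\frac{nq}{16C_1}.$$

*If $nq\ge C_0\lambda$, then $\mathbb P(\mathcal E^c)\le n^{-8}$.*

*(b) If $a\ge\lambda^3$, then $\mathbb P(Q^*\ge c_2\sqrt{a\lambda})\ge2/5$.*

*Proof.* (a) The first condition is Lemma 4(a). Group the edges by the two pairs that they join. This writes $R_k$ as a sum of independent variables in $[0,4]$, with total mean at least $0.8n^2q$. The second condition thus fails with probability at most $e^{-cn^2q}$.

The sum in the last condition is at most $2+\mathrm{Bin}(2K,2q)$. For $c_0$ small enough, Chernoff's bound shows that this condition fails with probability at most $e^{-cnq}$ for each $u$.

For the remaining condition, we use Talagrand's inequality [15]. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by more than $x$ with probability at most $4e^{-x^2/16}$.

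Condition on $\mathcal F_k$, and suppose that $\|Y^{(k)}\|^2\le C_1nq$ and $R_k\ge n^2q/2$. Then $\|Q_u\|=\|Y^{(k)\top}z\|$, where $z=(Y_{iu})_{i\le2k}$. This is a convex $\sqrt{C_1nq}$-Lipschitz function of $z$, with second moment $2qR_k\ge(nq)^2$. Its median is therefore at least $nq-C\sqrt{nq}$, and

$$\mathbb P(\|Q_u\|<nq/2\mid\mathcal F_k)\le4e^{-cnq}.$$

A union bound proves (a) when $C_0$ is large enough.

(b) Put $z_i=Y_{i,k+1}$ and $k'=\lfloor k/2\rfloor$. For $k'<l\le k$, write $Q_{k+1,l}=Q_l'+Q_l''$, where

$$Q_l'=\sum_{i\le2k'}z_iY_{il},\qquad Q_l''=\sum_{2k'<i\le2k}z_iY_{il}.$$

The two families depend on disjoint sets of edges, and each $Q_l''$ is symmetric. Considering the index that maximizes $Q_l'$, we get

$$\mathbb P(Q^*\ge x)\ge\tfrac12\,\mathbb P(\max_lQ_l'\ge x).$$

With probability tending to one, $z_{1:2k'}$ has at least $nq/2$ nonzero entries. Given such a vector, the variables $Q_l'$ are independent. Each is a sum of a binomial number of fair signs, and this number is at least $a/2$ with probability at least $1/2$.

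By Stirling's formula, a sum of $N$ fair signs is at least $x\sqrt N$ with probability at least $e^{-Cx^2}$, for $1\le x\le\sqrt N/4$. Choose $x$ with $Cx^2=\lambda/2$. Each $Q_l'$ is then at least $c_2\sqrt{a\lambda}$ with conditional probability at least $n^{-1/2}/2$. There are at least $k/2$ independent trials, so the probability that one succeeds tends to one, uniformly in $p$ and $K$. ∎
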